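# Long and Short Spaces of Noisy Matrices from a Single Orthogonal Splitting

Claude

*Autonomous unpublished manuscript*

***Abstract*—De Moor showed that the singular value decomposition of a tall, low-rank signal in white noise recovers the row (short) space of the signal but misses its column (long) space by computable angles. The possible signals lie in a matrix ball around the minimum variance estimate. We derive all of this from one orthogonal splitting of the data, which Gurdogan and Shkolnik have used for the angles. The same short proof covers two settings. In the first, the noise is exactly white and orthogonal to the signal. In the second, the number of rows tends to infinity, the rank and the number of columns are fixed, the signal is deterministic, and the noise is i.i.d. with zero mean and finite fourth moment. In that limit, the short space is recovered if the weakest signal component has nonvanishing power, and the angles persist if the signal power is bounded.**

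## I. Introduction

Subspace methods in signal processing start from a tall matrix of measurements, modeled as a low-rank signal plus noise, and compute its singular value decomposition (SVD). De Moor [1] explained what this computation can deliver. The linear relations among the channels can be identified, while the signals themselves remain uncertain by an amount that can be read from the singular values. Noise reduction methods of this kind are surveyed in [2].

The main result of [1] is developed over its Sections II–V, and we collect it in Theorem 1 below. (The one numbered theorem of [1] recalls the existence of the SVD.) The original proof assembles the SVD of the data from that of the signal and finds the minimum variance estimate by block multiplication. It obtains the matrix ball from a parametrization with three orthogonal matrices, assuming distinct angles. Entrywise variance calculations then show that the hypotheses hold asymptotically.

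Several parts of the result have their own literature. Consistency of the short space is classical in errors-in-variables regression [3]. The ball is a counterpart of Guttman's description of factor scores as a regression estimate plus an arbitrary orthogonal component [4]. The angles occur in principal component analysis with a fixed number of samples [5]–[8].

The closest argument, and the simplest earlier proof of the limiting angles that we know, is due to Gurdogan and Shkolnik [7, Theorem 2.2 and Appendix A.1]. They find the limit of the Gram matrix of the data and use it to control the singular values. They obtain the angles by projecting the data away from the signal space. Our identity (8) is their equation (18), and a one-vector form of this projection appears in [9].

Our contribution is to show that this splitting proves the whole theorem, exactly and in the limit at once. We never construct an SVD, compare two sets of singular vectors, or take a limit of the signal. Repeated singular values need no special treatment. For the angle formula alone, the saving over [7] is only the preliminary Gram limit and the assumptions behind it. The main saving is that the other three parts no longer need derivations of their own.

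Section II states the theorem and treats the two spaces. Sections III and IV treat the minimum variance estimate and the matrix ball. Section V verifies the two facts about random noise that the proof uses, and Section VI gives an example.

## II. The Two Spaces and the SVD

### A. The Models and the Theorem

Fix integers $1\le r<q$ and a number $\sigma>0$. Let

$$M=E+N\in\mathbb R^{p\times q},\qquad \operatorname{rank}E=r,\qquad p\ge q+r .$$

The column space $R(E)$ is the *long space*, and $R(E^t)$ is the *short space*. The singular values of $E$ are $s_1\ge\dots\ge s_q$.

*Exact model.* The noise satisfies

$$E^tN=0,\qquad N^tN=\sigma^2I. \tag{1}$$

These conditions already force $p\ge q+r$.

*Statistical model.* Here $p\to\infty$. For each $p$, the matrix $E$ is deterministic, and $\sqrt p\,N$ consists of the first $p$ rows of an infinite array of i.i.d. variables with mean zero, variance $\sigma^2$ and finite fourth moment. Thus the raw data have been divided by $\sqrt p$. On this scale, the quasi-stationarity assumed in [1] implies that $s_1$ is bounded.

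We write $X\simeq Y$ to mean **$X=Y$ in the exact model, and $\|X-Y\|\to0$ almost surely in the statistical model**. The norm is the spectral norm. Multiplication by bounded matrices preserves this relation. In the statistical model, all other assertions are meant almost surely and for large $p$.

Take any thin SVD

$$M=UDV^t,\qquad U\in\mathbb R^{p\times q},\qquad D=\operatorname{diag}(\mu_1\ge\dots\ge\mu_q).$$

Put $D_1=\operatorname{diag}(\mu_1,\dots,\mu_r)$. On other matrices, the subscripts 1 and 2 select the first $r$ and the last $q-r$ columns. From $M$ and $r$ we compute

$$\hat\sigma^2=\frac{\mu_{r+1}^2+\dots+\mu_q^2}{q-r},\qquad c_i=\sqrt{1-\hat\sigma^2/\mu_i^2},\qquad C=\operatorname{diag}(c_1,\dots,c_r),$$

$$\hat E=U_1C^2D_1V_1^t,\qquad \mathcal B=\{\hat E+\hat\sigma ZCV_1^t:\ Z^tZ=I_r,\ U^tZ=0\}.$$

Let $\varphi$ be the largest canonical angle between $R(V_1)$ and the short space. Let $\theta_1\le\dots\le\theta_r$ be the canonical angles between $R(U_1)$ and the long space. The *minimum variance estimate* $E_{\rm MV}$ is the matrix of the form $MX$ nearest to $E$ in the Frobenius norm.

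**Theorem 1:** In either model, $M$ has rank $q$ and the following hold.

1) *Short space.* We have $\hat\sigma\simeq\sigma$ and
$$\mu_i\simeq\sqrt{s_i^2+\sigma^2}\quad(i\le q),\qquad s_i\simeq c_i\mu_i\quad(i\le r).$$
If $s_r$ is bounded away from zero, then $\varphi\simeq0$. In the exact model, $E$ and $M$ have the same right singular vectors.

2) *Long space.* For $i\le r$,
$$\sin\theta_i\simeq\sigma/\mu_i,\qquad \cos\theta_i\simeq c_i\simeq s_i/\mu_i .$$
If $s_1$ is bounded, all these angles are bounded away from zero.

3) *Minimum variance.* $E_{\rm MV}\simeq\hat E$.

4) *Matrix ball.* $E\simeq E'$ for some $E'\in\mathcal B$. In the exact model, $\mathcal B$ consists of precisely those $E'$ for which the pair $(E',M-E')$ satisfies (1). All of them have the same singular values, right singular vectors and angles $\theta_i$ as $E$.

In the exact model the conditions on $s_1$ and $s_r$ are automatic, and part 1 identifies $r$ as the number of singular values exceeding $\mu_q$.

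Besides the SVD, we use three textbook facts [10]. The first two matter only in the statistical model.

- The ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference. The same holds for the singular values of arbitrary matrices (Weyl).
- The square root is uniformly continuous on $[0,\infty)$, and on bounded sets of positive semidefinite $r\times r$ matrices.
- If the $r$ columns of $X$ lie in a subspace of dimension at least $r$, then $X=Z(X^tX)^{1/2}$, where $Z$ has orthonormal columns in that subspace (polar decomposition).

### B. The Orthogonal Splitting

Let $P$ be the orthogonal projector onto the long space. All that we need from either model is

$$PN\simeq0,\qquad N^tN\simeq\sigma^2I. \tag{2}$$

In the exact model this is (1). For the statistical model it is proved in Section V-A.

Split the data along the long space and its complement:

$$UD=MV=A+B,\qquad A=PMV,\qquad B=(I-P)MV .$$

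Since $PE=E$, we have $A=EV+PNV$ and $B=NV-PNV$. So (2) gives

$$A\simeq EV,\qquad B^tB\simeq\sigma^2I. \tag{3}$$

Since $A^tB=0$, multiplying the transpose of $UD=A+B$ by $A+B$, and then by $B$, gives

$$\boxed{\,D^2=A^tA+B^tB,\qquad DU^tB=B^tB.\,} \tag{4}$$

For a single column, these are two familiar facts about a right triangle. The first is the theorem of Pythagoras. The second says that the square of a leg equals the hypotenuse times the projection of that leg onto it.

The first identity shows that $D^2-B^tB$ is positive semidefinite. By (3), $D^{-1}$ therefore exists and is bounded. We can now rewrite (4) as

$$A^tA\simeq D^2-\sigma^2I, \tag{5}$$

$$U^tB\simeq\sigma^2D^{-1}. \tag{6}$$

### C. Singular Values and Canonical Angles

*The short space (part 1).* Let $a_i$ be the singular values of $A$. Weyl's inequality gives $a_i\simeq s_i$ by (3), and $a_i^2\simeq\mu_i^2-\sigma^2$ by (5). Hence

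$$\mu_i\simeq\sqrt{a_i^2+\sigma^2}\simeq\sqrt{s_i^2+\sigma^2}.$$

In particular, $\mu_i\simeq\sigma$ for $i>r$. Thus $\hat\sigma\simeq\sigma$, and $c_i\mu_i=(\mu_i^2-\hat\sigma^2)^{1/2}\simeq s_i$ for $i\le r$. It also follows that

$$I-\sigma^2D^{-2}\simeq\operatorname{diag}(C^2,0),\qquad D-\sigma^2D^{-1}\simeq\operatorname{diag}(C^2D_1,0). \tag{7}$$

The trailing block of (5) now reads $A_2^tA_2\simeq0$, so $EV_2\simeq0$. If $\Pi$ is the orthogonal projector onto the short space, then

$$s_r\sin\varphi=s_r\|\Pi V_2\|\le\|EV_2\|\simeq0 .$$

In the exact model, (5) says that $E^tE=M^tM-\sigma^2I$, so the right singular vectors agree.

*The long space (part 2).* Since $(I-P)U=BD^{-1}$,

$$U^t(I-P)U=D^{-1}B^tBD^{-1}\simeq\sigma^2D^{-2}. \tag{8}$$

By the definition of canonical angles, the leading $r\times r$ block on the left has eigenvalues $\sin^2\theta_i$. Therefore $\sin\theta_i\simeq\sigma/\mu_i$. The formulas for the cosines follow from part 1. If $s_1$ is bounded, so is $\mu_1$, and the angles stay away from zero.

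### D. Noise That Is Not White

The two variants of the exact model in [1, Section II] need little more.

Suppose that $E^tN=0$ and $N^tN=\sigma^2L^tL$, with $L$ known and invertible. Then the theorem applies to $ML^{-1}$. The long space is unchanged, and the original short space is $R(L^tV_1)$, with $V_1$ taken from $ML^{-1}$.

Suppose instead only that $\Pi M^tN(I-\Pi)=0$, which is condition (7) of [1]. Because $N(I-\Pi)=M(I-\Pi)$, this says that the short space and its complement are invariant under $M^tM$. If the eigenvalues on the former exceed those on the latter, the short space is $R(V_1)$.

## III. The Minimum Variance Estimate

The matrix $MX$ nearest to $E$ is obtained by projecting each column of $E$ onto $R(M)$. Thus $E_{\rm MV}=UU^tE$. By (3), (6) and (7),

$$U^tEV\simeq U^tA=D-U^tB\simeq D-\sigma^2D^{-1}\simeq\operatorname{diag}(C^2D_1,0).$$

Multiplying by $U$ on the left and $V^t$ on the right proves part 3.

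## IV. The Ball of Reconstructions

*The signal lies in the ball.* Put $F=(I-UU^t)A=-(I-UU^t)B$, so that $(E-E_{\rm MV})V\simeq F$. By (3), (6) and (7),

$$F^tF=B^tB-(U^tB)^t(U^tB)\simeq\sigma^2I-\sigma^4D^{-2}\simeq\operatorname{diag}(\hat\sigma^2C^2,0).$$

Hence $F_2\simeq0$. The columns of $F_1$ lie in $R(U)^\perp$, which has dimension $p-q\ge r$. The polar decomposition gives $F_1\simeq\hat\sigma ZC$, with $Z^tZ=I_r$ and $U^tZ=0$. Therefore

$$E\simeq\hat E+\hat\sigma ZCV_1^t .$$

*In the exact model, the ball is the full set of solutions.* If $(E',M-E')$ satisfies (1), then $E'^tE'=M^tM-\sigma^2I=E^tE$. So $E'$ has rank $r$, and everything proved for $E$ applies to it. In particular, $E'$ lies in $\mathcal B$ and has the stated singular values, singular vectors and angles.

Conversely, let $E'\in\mathcal B$ and $N'=M-E'$. By (7),

$$N'V=\sigma^2UD^{-1}-\sigma\,(ZC\ \ \ 0).$$

Using $U^tZ=0$ and (7) again, we get $M^tN'=\sigma^2I=N'^tN'$. Subtraction gives $E'^tN'=0$. This proves part 4, and with it Theorem 1, given (2). ∎

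The ball in [1, eq. (22)] requires only $U_1^tZ=0$ in place of $U^tZ=0$. It contains $\mathcal B$, and hence $E$. In the exact model its members can be written as

$$W\,(CD_1)\,V_1^t,\qquad W=U_1C+\sigma ZD_1^{-1},$$

where $W^tW=I_r$ and $U_1^tW=C$. They therefore have the singular values, right singular vectors and angles asserted in [1]. By part 4, only those in $\mathcal B$ could have produced the data under (1).

## V. Random Noise

### A. Verification of (2)

The strong law of large numbers, applied to each entry, gives $N^tN\simeq\sigma^2I$.

Fix a column $n$ of $N$, and for each $p$ choose a deterministic unit vector $w\in\mathbb R^p$. Let $m_4\ge\sigma^4$ be the fourth moment of the unscaled noise. Independence and zero means give

$$\mathbb E\,(w^tn)^4=\frac1{p^2}\Big(m_4\sum_kw_k^4+3\sigma^4\sum_{k\ne l}w_k^2w_l^2\Big)\le\frac{3m_4}{p^2}.$$

Thus $\sum_p(w^tn)^4$ has finite expectation, and $w^tn\to0$ almost surely. This is Cantelli's fourth-moment argument. Apply it to the $q$ columns of $N$ and the $r$ vectors of an orthonormal basis of $R(E)$. The result is $PN\simeq0$. ∎

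For bounded $s_1$ we also obtain $E^tN=E^tPN\simeq0$ and, from part 1, $\mu_i^2\simeq s_i^2+\sigma^2$. These are the remaining limits of [1, Section V-A].

### B. Two Limits on Estimation

The following observations are not needed for Theorem 1.

*The condition on $s_r$ cannot simply be dropped.* It is the asymptotic form of the singular value gap required in [1, Section II-B]. Take Gaussian noise and an unscaled signal whose only nonzero row is a fixed first row. Two nonparallel choices of that row give laws of the infinite data sequence with the same null sets. No estimator can converge almost surely to the correct short space under both.

*No estimator recovers the long space for all signals.* This remains true among signals with $s_1$ bounded and $s_r$ bounded away from zero, as a standard symmetrization shows. Let $X$ come from an independent copy of the array that generates $N_1$, and put $E=(X\ \ 0)$. The strong law gives $X^tX\to\sigma^2I_r$ and $X^tN_1\to0$. So almost every realization of $E$ is such a signal for large $p$, and $R(X)$ and $R(N_1)$ become orthogonal.

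By conditioning on $X$, an estimator consistent for all these signals would approach $R(X)$ in probability. Exchanging $X$ and $N_1$ changes neither $M$ nor the joint law. The estimator would therefore approach $R(N_1)$ as well, which is impossible.

## VI. A Small Example

In the exact model, take $r=1$, $\sigma=3$ and

$$M=\begin{pmatrix}5&0\\0&3\\0&0\end{pmatrix}.$$

Theorem 1 gives $s_1=4$ and $\cos\theta_1=4/5$. The minimum variance estimate and the two possible signals are

$$\hat E=\frac15\begin{pmatrix}16&0\\0&0\\0&0\end{pmatrix},\qquad E_\pm=\frac15\begin{pmatrix}16&0\\0&0\\\pm12&0\end{pmatrix}.$$

The two signals share their short space and have different long spaces. The larger ball of [1] also contains the matrix with columns $(16,12,0)^t/5$ and $0$. This matrix violates (1), because its first column is not orthogonal to the second noise column $(0,3,0)^t$.

## VII. Conclusions

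In the singular coordinates of the data, De Moor's theorem reduces to the two right-triangle identities (4) and the relation $B^tB\simeq\sigma^2I$. That relation gives the angles. Combined with the first identity, it gives the singular values and the short space. Combined with the second, it gives the center and radius of the matrix ball. Since (4) holds for any noise matrix, one proof serves both the exact and the statistical model.

## References

[1] B. De Moor, "The singular value decomposition and long and short spaces of noisy matrices," *IEEE Trans. Signal Processing*, vol. 41, no. 9, pp. 2826–2838, 1993.

[2] P. C. Hansen and S. H. Jensen, "Subspace-based noise reduction for speech signals via diagonal and triangular matrix decompositions: Survey and analysis," *EURASIP J. Adv. Signal Process.*, art. 092953, 2007.

[3] L. J. Gleser, "Estimation in a multivariate 'errors in variables' regression model: Large sample results," *Ann. Stat.*, vol. 9, pp. 24–44, 1981.

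[4] L. Guttman, "The determinacy of factor score matrices with implications for five other basic problems of common-factor theory," *Brit. J. Stat. Psychol.*, vol. 8, pp. 65–81, 1955.

[5] S. Jung, A. Sen, and J. S. Marron, "Boundary behavior in high dimension, low sample size asymptotics of PCA," *J. Multivariate Anal.*, vol. 109, pp. 190–203, 2012.

[6] H. Gurdogan and A. Shkolnik, "The quadratic optimization bias of large covariance matrices," arXiv:2410.03053, 2024.

[7] H. Gurdogan and A. Shkolnik, "Recovery limits for eigenvector alignment in HDLSS spiked covariance models," arXiv:2609.23081, 2026.

[8] A. Bernstein, L. R. Goldberg, N. Gunther, A. N. Kercheval, T. Lan, Y. Lin, and D. Yao, "Principal component error in high-dimensional factor models," arXiv:2609.20550, 2026.

[9] S. O'Rourke, V. Vu, and K. Wang, "Matrices with Gaussian noise: Optimal estimates for singular subspace perturbation," arXiv:1803.00679, 2018.

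[10] R. Bhatia, *Matrix Analysis*. New York: Springer, 1997.
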